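\documentclass[10pt,fleqn]{article}
\usepackage{amsfonts,amssymb,amsmath}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\qed}{\hfill $\Box$}
\newcommand{\OCPs}{(\mathcal{OCP})_s}
\newcommand{\OCPG}{(\mathcal{OCP})_\Gamma}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{On a sharp complexity threshold in the optimal control of a flat interface with nonmonotone friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper has three aims. They concern the global solution of a boundary control problem for a scalar interface problem in $\R^3$, with the Laplacian on both sides and a flat contact zone. The set-valued friction law has linear growth and a finite least one-sided Lipschitz constant $c_J$. The control acts on the contact zone. The cost consists of the misfit of the slip in the energy norm and, with weight $\rho$, the $L^2$ deviation of the control from a nominal load.
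First, for $4\rho c_J\le 1$ we show that the optimal slips of this nonconvex problem form a lattice, and that one minimum cut on a grid of width $h$ yields a control--state pair that is globally optimal up to $O(h^s)$, for every $s<1/2$. Uniqueness of the state is not required.
Second, we prove that the bound is sharp for every polygonal law that is not affine. If $4\rho c_J>1$, the lattice property fails for some data and, for rational parameters, it is NP-hard to approximate the optimal value to inverse polynomial accuracy, although geometry, law and $\rho$ are fixed.
Third, we show that this hardness persists when the control acts on the whole interface and the interior field is tracked as well. In particular, the usual smallness condition for hemivariational inequalities is neither necessary nor, unless $\mathrm P=\mathrm{NP}$, sufficient for efficient global optimization.
\end{abstract}

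\section{Introduction}

A tracking problem for a linear elliptic equation is convex, and its solution can be computed with guaranteed accuracy at a cost that is polynomial in the reciprocal of the tolerance. Here we ask when this remains true for a state governed by a hemivariational inequality (HVI).

HVIs go back to Panagiotopoulos \cite{Pan} and describe, among other things, friction that weakens with increasing slip; see \cite{SoMi}. Gwinner \cite{Gw} considered an interface problem on an unbounded domain with such a transmission condition and reduced it to a bounded setting by boundary integral methods. Extending \cite{So}, he proved that optimal controls exist under a smallness condition, which compares the one-sided Lipschitz constant $c_J$ of the friction law with the monotonicity constant of the operator. His paper ends with the challenge to find numerical methods as efficient and reliable as those for linear state equations, for which see e.g.\ \cite{ASW}.

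The obstacle is that the control problem is nonconvex even when the state is unique. Optimality conditions \cite{MiPu,PeKu} do not single out global minimizers, and these need not be unique \cite{ChHa}. More is known for the obstacle problem. There are error estimates under a quadratic growth assumption \cite{MeTh}, reformulations and sufficient optimality conditions \cite{ChWa}, and a test that can certify a computed stationary point as a global minimizer \cite{ADH}. We are not aware of a published result that determines for which friction laws a global optimum can be computed efficiently.

We settle this question for a model case of the problem in \cite{Gw}. The interior equation is linear, the contact zone is flat and carries the control, and the slip is tracked in the energy norm. With the regularization parameter $\rho$, the decisive condition turns out to be
\begin{equation}\label{thr}
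4\rho\, c_J\le 1 .
\end{equation}
Under \eqref{thr}, for any law of linear growth, the problem is solved globally, up to a discretization error of known order, by a single minimum cut. If \eqref{thr} fails and the law is one-sided Lipschitz, polygonal and not affine, then the problem is NP-hard. Hence the polygonal one-sided Lipschitz laws are completely classified. The hardness extends to the boundary control problem of \cite{Gw} with a nominal load in the cost. Since $c_J$ may be arbitrarily small there, the challenge cannot be met for that whole class in the sense of global optimization in polynomial time, unless $\mathrm P=\mathrm{NP}$.

The mechanism is particular to control on an interface. The boundary operator is the half-Laplacian $\Lambda$, and both $\Lambda$ and $\Lambda^2=-\Delta$ obey a maximum principle. After the control has been eliminated, the slip enters the cost through $\rho\Lambda^2+(1-4\rho c_J)\Lambda$ and terms of order zero. Under \eqref{thr} the cost is therefore submodular. Otherwise distant slipping patches repel each other, and a corner of the law turns such patches into binary variables. The lattice argument follows Topkis \cite{To}, and the passage to a cut is the classical one of \cite{PiRa,Is}. On the other side we use the idea of Barahona \cite{Ba} of encoding planar independent sets in an Ising model. Related hardness results for subset selection with the planar interactions $|x|^{-2}$ and $|x|^{-1}$ were obtained recently in \cite{Em,NaEm}.

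The paper is organized in the following way. Section 2 collects some facts on the half-Laplacian, describes the interface and control problems, and states the classification. Section 3 introduces a discretization that retains both maximum principles. Section 4 treats the case \eqref{thr}. Section 5 proves the hardness of an auxiliary spin problem, which Section 6 embeds into the control problems. Section 7 contains a summary and some open questions.

\section{Some preliminaries, the interface problem, and the optimal control problems}

\subsection{Some preliminaries on the half-Laplacian}

We write $\|\cdot\|_p$ for $L^p$ norms, $\|\cdot\|=\|\cdot\|_2$, and $B_r(x)$, $B_r=B_r(0)$ for discs in $\R^2$. Let $\Gamma_s=(-1,1)^2$ and let $\Lambda$ be the Fourier multiplier $|\xi|$ on $\R^2$. The space $V=\widetilde H^{1/2}(\Gamma_s)$ of functions in $H^{1/2}(\R^2)$ that vanish outside $\Gamma_s$ carries the scalar product
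\begin{equation}\label{form}
a(v,w)=\langle\Lambda v,w\rangle=\frac1{4\pi}\iint\frac{(v(x)-v(y))(w(x)-w(y))}{|x-y|^3}\,dx\,dy
\end{equation}
with norm $\|\cdot\|_V$. It embeds continuously into $L^4$ and compactly into $L^2$. For $v\in H^1(\R^2)$ we have $\|\Lambda v\|=\|\nabla v\|$, hence $|a(v,w)|\le\|\nabla v\|\,\|w\|$. For $\chi\in C_0^\infty(\R^2)$ the commutator $[\Lambda,\chi]$ is bounded on $L^2$. Further, by \cite[Theorem 1.1]{BoNo},
\begin{equation}\label{shift}
\|v\|_{H^{1/2+s}(\R^2)}\le C_s\|\Lambda v\|_{L^2(\Gamma_s)},\qquad v\in V,\quad 0<s<1/2 .
\end{equation}
We also need a nonsmooth form of the inequality of C\'ordoba and C\'ordoba \cite{CoCo}.

\begin{lemma}\label{kato}
Let $k:\R\to\R$ be convex, $w\in H^1(\R^2)$, $k(w)\in L^1(\R^2)$, and $0\le\omega\in C_0^\infty(\R^2)$. If $\zeta\in L^2$ satisfies $\zeta\in\partial k(w)$ a.e.\ on the support of $\omega$, then $\int\omega\zeta\,\Lambda w\ge\int k(w)\,\Lambda\omega$.
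\end{lemma}
{\bf Proof.} The operator $e^{-\tau\Lambda}$ is convolution with an even probability density. Hence convexity gives $\zeta\,(w-e^{-\tau\Lambda}w)\ge k(w)-e^{-\tau\Lambda}k(w)$ on the support of $\omega$. Multiply by $\omega/\tau$, integrate, move the semigroup onto $\omega$ on the right, and let $\tau\downarrow0$. \qed

\subsection{The interface problem and its boundary formulation}

Let $\Omega=(-2,2)^2\times(-4,0)$, with boundary $\Gamma$ and outer normal $n$. We regard $\Gamma_s$ as a part of the top face and put $\Gamma_t=\Gamma\setminus\overline{\Gamma_s}$. For $q\in L^2(\Gamma)$ consider
\begin{equation}\label{strong}
\begin{aligned}
&\Delta u_1=0\ \text{ in }\Omega,\qquad \Delta u_2=0\ \text{ in }\R^3\setminus\overline\Omega,\qquad u_2=O(|x|^{-1}),\\
&\partial_nu_1=\partial_nu_2+q\ \text{ on }\Gamma,\qquad u_1=u_2\ \text{ on }\Gamma_t,\\
&\partial_nu_1\in\partial j(u_2-u_1)\ \text{ on }\Gamma_s .
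\end{aligned}
\end{equation}
This is the problem of \cite{Gw} with $p\equiv1$, $f=0$ and $u_0=0$. Throughout, $j:\R\to\R$ is locally Lipschitz and its Clarke gradient satisfies
\begin{equation}\label{law}
|\eta|\le C(1+|\xi|),\qquad(\eta-\eta')(\xi-\xi')\ge-c_J|\xi-\xi'|^2
\end{equation}
for all $\eta\in\partial j(\xi)$, $\eta'\in\partial j(\xi')$. By $c_J\ge0$ we denote the \emph{least} such constant. No smallness is assumed. Put
\[
c=2c_J,\qquad k(\xi)=2j(\xi)+\tfrac c2\xi^2,\qquad\beta=\partial k,\qquad L=\Lambda-c .
\]
Then $k$ is convex and $\beta$ is a maximal monotone graph of linear growth.

We call the law \emph{polygonal} if the graph of $\partial j$ consists of finitely many segments, possibly vertical, and two half-lines. It is \emph{rational} if these pieces are described by rational numbers. Examples are Tresca friction $j(\xi)=|\xi|$, where $c_J=0$, and slip-weakening friction $j'(\xi)=\operatorname{sign}(\xi)\max(1-\kappa|\xi|,\frac12)$, where $c_J=\kappa$.

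Let $v=(u_2-u_1)|_{\Gamma_s}\in V$ be the slip. By the representation formula \cite{HsWe}, the solution is the sum of the single layer potential of $q$ and the double layer potential $\frac12\operatorname{sign}(x_3)e^{-|x_3|\Lambda}v$. The jump relations give $2\partial_nu_1=q+Kq-\Lambda v$ on $\Gamma_s$, where
\[
Kq(x)=\frac1{2\pi}\int_{\Gamma_t}\frac{y_3\,q(y)}{|x-y|^3}\,ds_y .
\]
The kernel vanishes on the top face, so $K:L^2(\Gamma_t)\to C^1(\overline{\Gamma_s})$ is bounded. Thus \eqref{strong} is equivalent to the HVI $a(v,w)+2\int j^0(v;w)\ge\int(q+Kq)w$ for all $w\in V$, that is, to
\begin{equation}\label{state}
Lv+\zeta=q+Kq,\qquad\zeta\in\beta(v)\qquad\text{a.e. on }\Gamma_s .
\end{equation}
Pairs $(q,v)$ satisfying \eqref{state} are called \emph{admissible}, and $u=u_1$ is their interior field. If $q$ vanishes on $\Gamma_t$, then $u$ is the single layer potential of the density $q-\Lambda v$ on the plane. Hence the linear map $(q,v)\mapsto u$ satisfies
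\begin{equation}\label{ubound}
\|u\|_{H^1(\Omega)}\le C\|q-\Lambda v\|_{L^{4/3}(\R^2)}\qquad\text{if }q|_{\Gamma_t}=0 .
\end{equation}

For $G\in L^2(\Gamma_s)$ let $T(G)\in V$ be the unique solution of the monotone problem $\Lambda v+\beta(v)\ni G$. The map $T$ is Lipschitz with respect to the norm of $V^*$, and \eqref{state} reads $v=T(q+Kq+cv)$. Therefore the admissible set is nonempty and weakly sequentially closed.

\subsection{The optimal control problems and the classification}

Fix $\rho>0$. Given a target slip $v_d\in V$ and a nominal load $q_d\in L^2$, problem $\OCPs$ is
\[
\begin{array}{ll}
\text{minimize}&I(q,v)=\frac12\|v-v_d\|_V^2+\frac\rho2\|q-q_d\|^2_{L^2(\Gamma_s)}\\[0.5ex]
\text{subject to}&(q,v)\text{ admissible},\quad q|_{\Gamma_t}=0 .
\end{array}
\]
Given also $u_d\in H^1(\Omega)$, problem $\OCPG$ is
\[
\begin{array}{ll}
\text{minimize}&\frac12\|u-u_d\|^2_{H^1(\Omega)}+\frac12\|v-v_d\|_V^2+\frac\rho2\|q-q_d\|^2_{L^2(\Gamma)}\\[0.5ex]
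\text{subject to}&(q,v)\text{ admissible}.
\end{array}
\]
The latter is the boundary control problem of \cite{Gw} with a nominal load added. Both problems have solutions by the direct method. If the state is not unique, we minimize over pairs, as in \cite{HaPa}.

In statements on complexity, $j$, $\rho$ and a bound $R_0$ are fixed. An \emph{instance} consists of a tolerance $\varepsilon$, with $1/\varepsilon$ written in unary, and of data with norms at most $R_0$. The data are given by rational values on uniform grids: $q_d$ is piecewise constant, and $v_d$, $u_d$ are continuous and piecewise multilinear. The task is to compute the optimal value up to $\varepsilon$. Thus polynomial time means polynomial in the size of the data and in $1/\varepsilon$. A method that approximates an optimal pair also performs this task. The integrals of explicit functions needed below are obtained to inverse polynomial accuracy by elementary quadrature.

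\begin{theorem}\label{main}
Let the law be polygonal and satisfy \eqref{law}. For the statements on complexity let the law and $\rho$ be rational.
\begin{enumerate}
\item[(i)] Suppose that $\partial j$ is affine or $4\rho c_J\le1$. Then for all data the set of optimal slips of $\OCPs$ is closed under pointwise maximum and minimum, and $\OCPs$ is solvable in polynomial time.
\item[(ii)] Suppose that $\partial j$ is not affine and $4\rho c_J>1$. Then there are data for which the maximum of two optimal slips of $\OCPs$ is not optimal. Moreover, for $R_0$ large enough, $\OCPs$ and $\OCPG$ are NP-hard.
\end{enumerate}
\end{theorem}

Part (i) is proved in Section \ref{easy}, where the polygonal structure is needed only to evaluate the law. Part (ii) is proved in Section \ref{hard}.

\section{A discrete formulation that preserves two maximum principles}

In this section $\rho>0$ is arbitrary and $0<s<1/2$. Let $1/h$ be a positive integer and $\mathcal N=h\Z^2\cap\Gamma_s$. We identify $w\in\R^{\mathcal N}$ with its continuous piecewise bilinear interpolant that vanishes at all other nodes. This gives a subspace $V_h\subset V$. Let $\bar w$ be the function that equals $w_i$ on the square of side $h$ centred at $i\in\mathcal N$ and vanishes elsewhere. For $G\in L^2(\Gamma_s)$ let $[G]\in\R^{\mathcal N}$ be the vector of its means over these squares. Then $\Pi G=\overline{[G]}$ is an orthogonal projection in $L^2$.

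Let $\Delta_h$ be the five-point Laplacian on $h\Z^2$ and let $\Lambda_h=(-\Delta_h)^{1/2}$; for such discrete fractional powers see \cite{CRSTV}. Put
\[
A=\big((\Lambda_h)_{il}\big)_{i,l\in\mathcal N},\qquad a_h(v,w)=h^2\,v^TAw .
\]

\begin{lemma}\label{signs}
All off-diagonal entries of $A$ and of $A^2$ are nonpositive.
\end{lemma}
{\bf Proof.} We have $\Lambda_h=\frac2h(1-\mathcal M)^{1/2}$, where $\mathcal M$ averages over the four neighbours. The Taylor coefficients of $(1-x)^{1/2}$ are summable and, except for the first, negative. This proves the claim for $\Lambda_h$ and $A$. For $i\ne l$ it follows that
\[
(A^2)_{il}=(-\Delta_h)_{il}-\sum_{n\notin\mathcal N}(\Lambda_h)_{in}(\Lambda_h)_{nl}\le0 .
\]
\qed

\begin{lemma}\label{err}
Let $\|G\|\le R$, $v=T(G)$, and let $v_h\in V_h$ be the unique solution of $(Av_h)_i+\beta(v_{h,i})\ni[G]_i$, $i\in\mathcal N$. Then
\[
\|v_h-v\|_V+\|\bar v_h-v\|+|a_h(v_h,v_h)-a(v_h,v_h)|\le C(j,R,s)\,h^s .
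\]
\end{lemma}
{\bf Proof.} We first compare the two forms. In terms of the discrete Fourier transform on $[-\pi/h,\pi/h]^2$, the form $a_h$ has the symbol $\frac2h(\sin^2\frac{h\xi_1}2+\sin^2\frac{h\xi_2}2)^{1/2}$. It is comparable to $|\xi|$ and equals $|\xi|(1+O(h|\xi|))$. For $0\le\tau\le1$ the form $\|\Lambda^\tau w\|^2$ on $V_h$ has the symbol
\[
\sum_{n\in\Z^2}\Big|\xi+\frac{2\pi n}h\Big|^{2\tau}\prod_{l=1}^2\Big(\frac{\sin(h\xi_l/2)}{h\xi_l/2+\pi n_l}\Big)^4 .
\]
The terms with $n\ne0$ sum to $O(h^{-2\tau}|h\xi|^4)$. So this symbol is comparable to $|\xi|^{2\tau}$ and equals $|\xi|^{2\tau}(1+O(h|\xi|))$. Consequently $a_h$ and $a$ are uniformly equivalent on $V_h$, and
\begin{equation}\label{cons}
|(a_h-a)(z,w)|\le Ch^s\|z\|_{H^{1/2+s}}\|w\|_V,\qquad z,w\in V_h .
\end{equation}

Both $v$ and $v_h$ are bounded in $V$. By the growth of $\beta$ and \eqref{shift}, $\Lambda v$ is bounded in $L^2(\Gamma_s)$ and $v$ in $H^{1/2+s}$. Hence the $L^2$ projection $z\in V_h$ of $v$ satisfies the standard estimates
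\[
\|z\|_{H^{1/2+s}}\le C,\qquad\|z-v\|_V\le Ch^s,\qquad\|z-v\|+\|z-\bar z\|\le Ch^{1/2+s}.
\]
Put $e=v_h-z$ and $\Psi(w)=\int_{\Gamma_s}(k(w)-Gw)$. Add the variational inequalities
\[
a(v,v_h-v)+\Psi(v_h)-\Psi(v)\ge0,\qquad a_h(v_h,z-v_h)+\Psi(\bar z)-\Psi(\bar v_h)\ge0
\]
to obtain
\[
a_h(e,e)\le a(v,e)-a_h(z,e)+a(v,z-v)+\Psi(v_h)-\Psi(\bar v_h)+\Psi(\bar z)-\Psi(v).
\]
The functional $\Psi$ is Lipschitz on bounded subsets of $L^2$, and $\|e-\bar e\|\le Ch^{1/2}\|e\|_V$. With \eqref{cons}, the right side is thus at most $Ch^s\|e\|_V+Ch^{1/2+s}$. This gives $\|e\|_V\le Ch^s$ and the first two estimates. For the third, expand $(a_h-a)(z+e,z+e)$ and use \eqref{cons} again. \qed

A \emph{discrete pair} $(q_h,v_h)$ is one that satisfies $q_h=(A-c)v_h+\zeta$ with $\zeta_i\in\beta(v_{h,i})$. Its cost is
\[
I_h(q_h,v_h)=\tfrac12a_h(v_h,v_h)-a(v_d,v_h)+\tfrac12\|v_d\|_V^2+\tfrac\rho2\|\bar q_h-\Pi q_d\|^2 .
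\]

\begin{proposition}\label{comp}
Consider $\OCPs$ with $\|v_d\|_V,\|q_d\|\le R_0$, and let $R>0$. The following holds with $C=C(j,\rho,R_0,R,s)$.
\begin{enumerate}
\item[(a)] For each feasible $(q,v)$ with $I(q,v)\le R$ there is a discrete pair with $I_h(q_h,v_h)\le I(q,v)+Ch^s$ and $\|\bar v_h-v\|\le Ch^s$.
\item[(b)] For each discrete pair with $I_h(q_h,v_h)\le R$ there is a feasible $(q,v)$ with
\[
|I(q,v)-I_h(q_h,v_h)|+\|q-\hat q_h\|+\|v-v_h\|_V+\|v-\bar v_h\|\le Ch^s,
\]
where $\hat q_h=\bar q_h+q_d-\Pi q_d$.
\end{enumerate}
In particular, the optimal value $I^*$ satisfies $|I^*-\min I_h|\le Ch^s$.
\end{proposition}
{\bf Proof.} The bound on the cost bounds the pair in question. For (a) apply Lemma \ref{err} to $G=q+cv$ and put $q_h=[G]-cv_h$. Then $\bar q_h-\Pi q_d=\Pi(q-q_d)+c\,\Pi(v-\bar v_h)$, and $\Pi$ is a contraction. For (b) put $G=\hat q_h+c\bar v_h$, $v=T(G)$ and $q=G-cv$. Since $[G]=q_h+cv_h$, Lemma \ref{err} applies to the given $v_h$. Moreover $q-\hat q_h=c(\bar v_h-v)$ and $\hat q_h-q_d=\bar q_h-\Pi q_d$. \qed

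\section{Below the threshold -- lattice structure and minimum cuts}\label{easy}

We parametrize the graph of $\beta$ by the nondecreasing $1$-Lipschitz functions $X=(\mathrm{id}+\beta)^{-1}$ and $Y=\mathrm{id}-X$. The discrete pairs then correspond to the vectors $z\in\R^{\mathcal N}$ through $v_{h,i}=X(z_i)$ and $\zeta_i=Y(z_i)$. Denote their cost by $E(z)$. Expanding the square gives
\begin{equation}\label{E}
E(z)=\sum_iE_i(z_i)-\sum_{i\ne l}\big(b_{il}X(z_i)X(z_l)+b'_{il}X(z_i)Y(z_l)\big)
\end{equation}
with functions $E_i$ of one variable and
\[
b_{il}=-\tfrac{h^2}2\big(\rho A^2+(1-2\rho c)A\big)_{il},\qquad b'_{il}=-\rho h^2A_{il}.
\]
Under \eqref{thr} we have $2\rho c\le1$, so that $b_{il},b'_{il}\ge0$ by Lemma \ref{signs}.

\begin{theorem}\label{cut}
Suppose \eqref{law} and $4\rho c_J\le1$. Consider $\OCPs$ with data of norm at most $R_0$, and let $0<s<1/2$.
\begin{enumerate}
\item[(i)] One minimum cut in a network with $O(h^{-5})$ vertices yields a discrete pair with $|I_h(q_h,v_h)-I^*|\le Ch^s$. Moreover, $(\hat q_h,v_h)$ lies within $Ch^s$ in $L^2\times V$ of a feasible pair of cost at most $I^*+Ch^s$. The constants depend only on $j,\rho,R_0,s$.
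\item[(ii)] If $v$ and $v'$ are optimal slips, then so are $\max(v,v')$ and $\min(v,v')$.
\item[(iii)] Let $e\in V$ solve $\Lambda e=1$ on $\Gamma_s$. For all but countably many $\tau\in\R$ the problem with target $v_d+\tau e$ has exactly one optimal pair.
\end{enumerate}
\end{theorem}
{\bf Proof.} (i) A minimizer of $E$ has $\|\bar v_h\|\le C$. By the growth of $\beta$ it satisfies $|z_i|\le C_0/h$, where we take $C_0$ to be an integer. Let $z^0<\dots<z^\kappa$ be the $O(h^{-3})$ multiples of $h^2$ in $[-C_0/h,C_0/h]$. Since $\|A\|\le3/h$, rounding $z$ to these levels changes $\bar q_h$ in $L^2$ and $v_h$ in $V$ by $O(h)$. So it changes $E$ by $O(h)$, and by Proposition \ref{comp} it suffices to minimize $E$ over vectors with these levels.

Introduce the binary variables $x_{in}$, $1\le n\le\kappa$, with $x_{in}=1$ if and only if $z_i\ge z^n$. They are subject only to $x_{i,n+1}\le x_{in}$. Every function of $z_i$ is affine in them, and for $X$ and $Y$ the coefficients of the $x_{in}$ are nonnegative. For binary variables we have $-2xx'=|x-x'|-x-x'$. Therefore \eqref{E} is an affine function plus a nonnegative combination of terms $|x_{in}-x_{ln'}|$.

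Take a vertex for each variable, and let the value $1$ mean the side of the source. The terms $|x_{in}-x_{ln'}|$ become pairs of opposite arcs. The linear terms become arcs from the source or to the sink, according to their sign. The constraints become arcs of infinite capacity. Up to a constant, $E$ is then the capacity of the cut.

(ii) A product $f(z_i)g(z_l)$ of nondecreasing functions is supermodular. Hence by \eqref{E},
\[
E(z\vee z')+E(z\wedge z')\le E(z)+E(z').
\]
Apply Proposition \ref{comp}(a) to two optimal pairs and let $z,z'$ be the resulting vectors. The right side is at most $2I^*+Ch^s$, and each term on the left is at least $I^*-Ch^s$. So both terms tend to $I^*$. Since $X$ is nondecreasing, the step function of the slip belonging to $z\vee z'$ is $\max(\bar v_h,\bar v_h')$. Proposition \ref{comp}(b) now gives a minimizing sequence whose slips converge in $L^2$ to $\max(v,v')$. Any weak limit of it is optimal. The minimum is treated in the same way.

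(iii) The optimal value minus $\frac12\|v_d+\tau e\|_V^2$ is an infimum of affine functions of $\tau$ with slopes $-\int v$. It is concave, hence differentiable outside a countable set. At a point of differentiability all optimal slips have the same integral. By (ii), $\int|v-v'|=\int\max(v,v')-\int\min(v,v')=0$. Finally, the controls that are feasible with a given slip form a convex set, on which $I$ is strictly convex. \qed

\medskip\noindent
{\bf Proof of Theorem \ref{main}(i).} Take $s=1/4$ and $h$ proportional to $\varepsilon^4$. Suppose \eqref{thr}. The network has polynomial size, and its capacities can be approximated by nonnegative rationals with total error at most $h$. A minimum cut is found in polynomial time, so Theorem \ref{cut} gives the claim. If $\partial j$ is affine, then the feasible set is affine and the optimal pair is unique. In this case $I_h$ is a strongly convex quadratic function of $v_h$, which is minimized by solving a linear system, and Proposition \ref{comp} applies. \qed

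\section{An auxiliary spin problem}

For points $y_1,\dots,y_N\in\R^2$ and fields $f_1,\dots,f_N\in\R$ let
\[
\mathcal H(\sigma)=\sum_{i<l}\frac{\sigma_i\sigma_l}{|y_i-y_l|^3}+\sum_if_i\sigma_i,\qquad\sigma\in\{-1,1\}^N .
\]
The next lemma is in the spirit of \cite{Ba,Em,NaEm}. We prove it because we need this exponent and polynomial bounds on all quantities.

\begin{lemma}\label{spin}
The following problem is NP-hard. Given an integer $P$ in unary and rational data with $N\le P$, $|y_i|\le P$, $|f_i|\le P$ and $|y_i-y_l|\ge1$ for $i\neq l$, compute $\min\mathcal H$ up to $1/P$.
\end{lemma}
{\bf Proof.} It is NP-hard to compute the independence number $\iota$ of a planar graph \cite{GJS}. Let the graph have $n$ vertices, $n$ large, and $n'\le3n$ edges. By \cite{FPP} one finds in polynomial time a straight-line drawing without crossings whose vertices are integer points of $[0,2n]^2$. Dilate it by $n^{12}$. With an absolute constant $c_0>0$, adjacent edges then enclose an angle of at least $c_0n^{-2}$. Each edge has distance at least $c_0n^{11}$ from all vertices and edges that it does not meet.

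Put $\kappa=n^{-13}$ and $U=\kappa n^{-18}$. Place a point with field $U(\deg a-1)$ at each vertex $a$. On an edge $e=ab$ with unit direction $t_e$ from $a$ to $b$, choose equidistant centres $o$ with spacing $d_e\in[1,2]$. The first has distance $n^6$ from $a$ and the last has distance $n^6$ from $b$. At each centre place the twins $o\pm\frac12\kappa d_et_e$, with field zero.

The coupling of twins is at least $(2\kappa)^{-3}$, while the other couplings of such a point sum to $O(1)$. So in a minimizer the twins carry opposite spins $\pm\tau_o$. Two such dipoles on the same edge at distance $d$ contribute
\[
-\tau_o\tau_{o'}\big((d+\kappa d_e)^{-3}+(d-\kappa d_e)^{-3}-2d^{-3}\big).
\]
The bracket is positive, and for neighbours it is at least a constant times $\kappa^2$.

At distance $d$, a dipole and a vertex interact by $O(\kappa d^{-4})$, and two dipoles by $O(\kappa^2d^{-5})$. Summing absolute values, we find the following bounds:
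\begin{itemize}
\item $O(U)$ for an edge and one of its ends;
\item $O(\kappa n^{-33})$ for an edge and any other vertex;
\item $O(\kappa^2n^{10}n^{-18})$ for two adjacent edges, because $|o-o'|$ is at least a constant times $n^{-2}(|o-a|+|o'-a|)$, where $a$ is the common end;
\item $O(\kappa^2n^{26}n^{-55})$ for two disjoint edges;
\item $O(n^{-36})$ for two vertices.
\end{itemize}
The last four kinds sum to $O(U/n)$, and all five sum to $O(nU)=o(\kappa^2)$. Hence in a minimizer $\tau_o$ has a constant value $\tau_e$ along each edge. Comparison of a sum with an integral shows that $e$ then interacts with its ends by $U\tau_e(\sigma_b-\sigma_a)+O(Un^{-6})$. On such configurations, therefore,
\[
\mathcal H=\mathcal H_0+U\Big(\sum_{e=ab}\tau_e(\sigma_b-\sigma_a)+\sum_a(\deg a-1)\sigma_a+O(1/n)\Big),
\]
where $\mathcal H_0$ is the explicit internal energy of the edges.

The minimum over $\tau_e$ of the edge term is $\sigma_a\sigma_b-1$. With $\sigma_a=2m_a-1$ the two sums become $4\sum_{ab}m_am_b-2\sum_am_a+n-2n'$. Its minimum over $m\in\{0,1\}^n$ is $n-2n'-2\iota$. Thus $\min\mathcal H$, known up to $U/4$, determines $\iota$. Finally, dilate the points by $2/\kappa$, multiply the fields by $(\kappa/2)^3$, and round the coordinates with inverse polynomial accuracy. This gives an instance in which $P$ is a fixed power of $n$. \qed

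\section{Above the threshold -- symmetry breaking and NP-hardness}\label{hard}

From now on the law is polygonal and not affine, and
\[
\alpha:=2c-1/\rho>0 .
\]
Since $c_J>0$ is the least constant in \eqref{law}, the graph of $\beta$ contains a horizontal piece. A maximal such piece has an end point $(\xi_0,\zeta_0)$. Replacing $j(\xi)$ by $j(-\xi)$ if necessary, we may assume that it is the left end point. Let $\nu\in(0,\infty]$ be the slope of the preceding piece, and put $\nu'=\min(\nu,1)$.

Let $t>0$ and $\zeta_0-t\lambda\in\beta(\xi_0+tw)$. The shape of the corner, monotonicity and linear growth give, with $w^\pm=\max(\pm w,0)$ and $C$ independent of $t$,
\begin{align}
&\lambda\ge\nu'w^--Ctw^2,\qquad0\le-\lambda w\le Cw^2+Ct^{1/2}|\lambda|^{3/2}|w|,\label{corner}\\
&|\lambda-\nu w^-|\le Ctw^2\qquad\text{if }\nu<\infty .\label{corner2}
\end{align}
In the case $\nu=\infty$ we have used that $w<0$ forces $\lambda\ge1/(Ct)$.

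\subsection{A bistable cell}

For $0<b\le e^{-6}$ let $\mu_0(x)=6b^{-2}\big((1-|x|^2/b^2)^+\big)^2$, so that $\int\mu_0=2\pi$. Let $\phi\in H_0^1(B_1)$ solve $-\Delta\phi=\mu_0$, and extend it by zero. Then $0\le\phi\le\log(1/|x|)$ on $B_1$, with equality on the right for $|x|\ge b$. On $B_b$ we have $\log(1/b)\le\phi\le\log(1/b)+C$.

\begin{lemma}\label{cell}
For all $z\in H_0^1(B_1)$,
\[
\|\nabla z\|^2-\int\mu_0(2z-\phi)^+\ge\tfrac14\min\big(\|\nabla z\|^2,\|\nabla(z-\phi)\|^2\big).
\]
The left side vanishes for $z=0$ and for $z=\phi$.
\end{lemma}
{\bf Proof.} With the weight $W=\mu_0/\phi$ the left side equals
\[
\|\nabla z\|^2-\int Wz^2+\int W\min\big(z^2,(z-\phi)^2\big).
\]
Write $z=\tau\phi+z'$ with $\int\mu_0z'=0$. This splitting is orthogonal both for the Dirichlet integral and in $L^2(W\,dx)$, and $\|\nabla\phi\|^2=\int W\phi^2$. Poincar\'e's inequality on $B_b$ holds with the constant $b^2/2$. Hence
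\[
\int Wz'^2\le\tfrac16\min_{\kappa\in\R}\int\mu_0(z'-\kappa)^2\le\tfrac12\|\nabla z'\|^2 .
\]
With $d=\min(|\tau|,|1-\tau|)$ we have $d\phi\le\min(|z|,|z-\phi|)+|z'|$, and so $\min(z^2,(z-\phi)^2)\ge\frac14d^2\phi^2-\frac13z'^2$. Thus the left side is at least $\frac13\|\nabla z'\|^2+\frac14d^2\|\nabla\phi\|^2$, which proves the estimate. The last claim follows from $\|\nabla\phi\|^2=\int\mu_0\phi$. \qed

\subsection{Construction of the data}

Take an instance of Lemma \ref{spin}; we may assume that $P$ is large. We use three small parameters
\[
r=P^{-p_1},\qquad\delta=r^{p_2},\qquad t=\delta^{p_3},
\]
where $p_1,p_2,p_3$ are sufficiently large integers that do not depend on the instance. Constants $C$ depend only on $j$ and $\rho$. A term is called \emph{negligible} if it is $O(P^Cr^{7/4})$.

\medskip\noindent\emph{The cells.} Put $b=r^2$, $x_i=r^{7/9}y_i$, and
\[
\phi_i=\phi\Big(\frac{\cdot-x_i}r\Big),\quad\mu_i=r^{-2}\mu_0\Big(\frac{\cdot-x_i}r\Big),\quad\Phi=\sum_i\phi_i,\quad\mu=\sum_i\mu_i .
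\]
The discs $B_r(x_i)$ are disjoint, and their union $D$ lies in $B_{1/8}$. We call $B_{r^3}(x_i)$ the $i$-th core. For $m\in\{0,1\}^N$ let $z_m=\sum m_i\phi_i$. Define
\begin{align*}
&F(z)=\|\nabla z\|^2-\int\mu(2z-\Phi)^+,\qquad\vartheta_i(z)=\int\mu_iz\Big/\int\mu_i\phi_i,\\
&\mathcal P(z)=-\alpha\|z\|_V^2+\sum_ie_i\vartheta_i(z),
\end{align*}
where
\[
e_i=\alpha r\|\phi\|_V^2+2\Theta\Big(f_i-\sum_{l\ne i}|y_i-y_l|^{-3}\Big),\qquad\Theta=\frac\alpha{4\pi}\Big(\int\phi\Big)^2r^{5/3}.
\]
Note that $\Theta$ is comparable to $r^{5/3}$ and that $|e_i|\le Cr\log(1/r)$. By scaling, $\|\phi_i\|_V^2=r\|\phi\|_V^2$. By \eqref{form}, for $i\ne l$,
\[
-2\alpha\,a(\phi_i,\phi_l)=4\Theta|y_i-y_l|^{-3}\big(1+O(r^{2/9})\big).
\]
With $\sigma_i=2m_i-1$ we have $4m_im_l=\sigma_i\sigma_l+2m_i+2m_l-1$. Hence, up to a negligible term,
\begin{equation}\label{ising}
\mathcal P(z_m)=\Theta\Big(\mathcal H(\sigma)+\sum_if_i-\sum_{i<l}|y_i-y_l|^{-3}\Big).
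\end{equation}

\medskip\noindent\emph{The two kinds of corners.} Let $\chi_0$ be a fixed radial piecewise polynomial $C^2$ cutoff with values in $[0,1]$, equal to $1$ on $B_1$ and to $0$ outside $B_2$. Put
\[
\begin{array}{llll}
w^0=0,&\gamma^0=\sqrt{\mu\Phi},&\ell_0=\|\gamma^0\|^2&\text{if }\nu=\infty,\\[0.5ex]
w^0=-\frac12\sum_i\chi_0\big(\frac{\cdot-x_i}{r^3}\big)\phi_i,\quad&\gamma^0=\mu/\nu,\quad&\ell_0=\|\nabla w^0\|^2\quad&\text{if }\nu<\infty .
\end{array}
\]
In both cases $\gamma^0$ is Lipschitz, $w^0\in H^2$, and
\begin{equation}\label{w0}
\|w^0\|\le CPr^3\log(1/r),\qquad\|\nabla w^0\|\le CP\log(1/r).
\end{equation}
If $\nu=\infty$, then also $\|\gamma^0\|_1\le CPr^3\log(1/r)$ and $\|\gamma^0\|_{4/3}\le CPr^{3/2}\log(1/r)$.

\medskip\noindent\emph{The confinement.} Let $D'=\bigcup_iB_{r-\delta}(x_i)$. Choose an explicit Lipschitz function $0\le g\le1$ that equals $1$ on $B_{3/4}\setminus D'$ and vanishes on all $B_{r-2\delta}(x_i)$ and outside $B_{7/8}$. Put
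\[
\gamma=\gamma^0-\frac{\delta^{-3}g}{\nu'},\qquad
\ell(w)=\ell_0+\int(2\Delta w^0-2\mu+\delta^{-3}g)\,w+\sum_ie_i\vartheta_i(w-w^0).
\]

\medskip\noindent\emph{The data.} Fix a radial piecewise polynomial function $v_*\in C_0^3(\Gamma_s)$ with $v_*=\xi_0$ on $B_{7/8}$. Fix a radial piecewise polynomial selection $\zeta_*\in\beta(v_*)$ with $\zeta_*=\zeta_0$ on $B_{7/8}$, and put $q_*=Lv_*+\zeta_*$ on $\Gamma_s$. We write every admissible pair as
\[
v=v_*+tw,\qquad\zeta=\zeta_*-t\lambda,\qquad q|_{\Gamma_t}=tq',\qquad q|_{\Gamma_s}=q_*+t(Lw-\lambda-Kq').
\]
Then $\lambda w\le0$ on $\Gamma_s$, and \eqref{corner}, \eqref{corner2} hold on $B_{7/8}$. Define
\[
q_d=q_*-t\gamma\ \text{ on }\Gamma_s,\qquad q_d=-tK^*\gamma\ \text{ on }\Gamma_t,\qquad v_d=v_*+tw_d,
\]
where $w_d\in V$ solves $a(w_d,w)=\rho\langle Lw,\gamma\rangle-\frac\rho2(\ell(w)-\ell(0))$ for all $w\in V$. Expanding the squares shows that $2/(\rho t^2)$ times the cost of $\OCPG$ equals
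\begin{equation}\label{cost}
\mathcal I+\frac{\|u-u_d\|^2_{H^1(\Omega)}}{\rho t^2}+\|\gamma\|^2+\|K^*\gamma\|^2+\frac1\rho\|w_d\|_V^2,
\end{equation}
where
\[
\mathcal I=\|Lw-\lambda-Kq'\|^2_{L^2(\Gamma_s)}+\|q'\|^2+\frac1\rho\|w\|_V^2-2\int\gamma\lambda+\ell(w).
\]
For $\OCPs$ the same holds with $q'=0$ and without the terms containing $u$ and $K^*$.

It remains to choose $u_d$. For $m\in\{0,1\}^N$ define a \emph{trial pair} by $q'=0$ and
\[
w=w^0+\hat z_m,\qquad\hat z_m=\sum_im_i\Big(\phi_i-\log\frac r{r-2\delta}\Big)^+ .
\]
If $\nu<\infty$, put $\lambda_m=\nu w^-$. If $\nu=\infty$, put $\lambda_m=\gamma^0$ on the cores with $m_i=0$ and $\lambda_m=0$ elsewhere. Since $t$ is small, $(v,\zeta)$ takes its values on $D$ in the two pieces that meet at the corner. So the trial pairs are admissible. Let $u_d$ be the interior field of the trial pair with $m=0$.

\subsection{Asymptotics of the optimal value}

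\begin{proposition}\label{asy}
Up to negligible terms the following holds.
\begin{enumerate}
\item[(a)] The trial pair for $m$ satisfies $\mathcal I+\rho^{-1}t^{-2}\|u-u_d\|^2_{H^1(\Omega)}\le\mathcal P(z_m)$.
\item[(b)] For every admissible pair with $\mathcal I\le1$ there is $m\in\{0,1\}^N$ such that
\[
\mathcal I\ge\mathcal P(z_m)+\tfrac1{16}\max_i|\vartheta_i(w-w^0)-m_i|^2 .
\]
\end{enumerate}
\end{proposition}
{\bf Proof.} We proceed in five steps. A term is called \emph{tiny} if it is $O(r^{-C}(\delta^{1/2}+\delta^{-3}t^{1/2}))$. By the choice of $p_2$ and $p_3$, tiny terms are $O(r^2)$.

\medskip\noindent{\bf (1)} \emph{The trial pairs.}
Here $gw=g\lambda_m=0$. The term $\int\lambda_mLw$ is negligible. For $\nu<\infty$ this follows from $\|\lambda_m\|\le\nu\|w^0\|$ and \eqref{w0}. For $\nu=\infty$ the supports of $\lambda_m$ and $w$ have distance at least $r^{7/9}/2$, and the term is $O(\|\gamma^0\|_1\|w\|_1r^{-7/3})$. Next,
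\[
\|Lw\|^2_{L^2(\Gamma_s)}+\tfrac1\rho\|w\|_V^2\le\|\nabla w\|^2-\alpha\|w\|_V^2+c^2\|w\|^2 .
\]
The last term is negligible, and so is $\|w\|_V^2-\|\hat z_m\|_V^2$ by \eqref{w0}.

If $\nu=\infty$, then $\|\lambda_m-\gamma^0\|^2-2\int\mu w=-\int\mu(2\hat z_m-\Phi)^+$. If $\nu<\infty$, then $\|\lambda_m\|^2$ is negligible and
\[
-2\int\gamma^0\lambda_m-2\int\mu w=-2\int\mu w^+=-\int\mu(2\hat z_m-\Phi)^+ ,
\]
while $\|\nabla w\|^2+2\int w\,\Delta w^0+\ell_0=\|\nabla\hat z_m\|^2$. In both cases $\mathcal I\le F(\hat z_m)+\mathcal P(\hat z_m)$ up to negligible terms. Moreover $\|\nabla(\hat z_m-z_m)\|$ is tiny and $F(z_m)=0$. Finally, \eqref{ubound} gives
\[
t^{-1}\|u-u_d\|_{H^1(\Omega)}\le C\big\|c\hat z_m+\lambda_m-\lambda_0+1_{\R^2\setminus\Gamma_s}\Lambda\hat z_m\big\|_{4/3}\le CPr .
\]
This proves (a).

\medskip\noindent{\bf (2)} \emph{A priori bounds.}
Let $\mathcal I\le1$ and put $Q=Lw-\lambda$ on $\Gamma_s$. By \eqref{corner},
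\begin{equation}\label{pen}
-2\int\gamma\lambda+\delta^{-3}\int gw\ge-2\int\gamma^0\lambda+\delta^{-3}\int g|w|-C\delta^{-3}t\|w\|^2 .
\end{equation}
Further, $\int\gamma^0\lambda=\langle Lw,\gamma^0\rangle-\int\gamma^0Q$. The first three terms of $\mathcal I$ control $\|Q\|^2+\|q'\|^2+\|w\|_V^2$. Hence
\[
\|Q\|+\|q'\|+\|w\|_V+\delta^{-3}\int g|w|\le M:=r^{-C}.
\]
Testing with $w$ gives $\int_{\Gamma_s}|\lambda w|=\int Qw-\langle Lw,w\rangle\le CM^2$.

Let $\omega,\chi\in C_0^\infty(B_{7/8})$ have values in $[0,1]$, with $\chi=1$ near the support of $\omega$. Since $\Lambda(\chi w)=\chi\Lambda w+[\Lambda,\chi]w$, we have $\chi w\in H^1$. Apply Lemma \ref{kato} to $\chi w$ and the convex function $k_t(\xi)=t^{-2}(k(\xi_0+t\xi)-k(\xi_0)-t\zeta_0\xi)$. As $0\le k_t(\chi w)\le k_t(w)\le|\lambda w|$ on $B_{7/8}$, we obtain
\begin{equation}\label{K}
\int\omega\lambda\,\Lambda(\chi w)\le\|\Lambda\omega\|_\infty\int_{\operatorname{supp}\chi}|\lambda w| .
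\end{equation}
First take $\omega=1$ on $B_{3/4}$. Multiply $\lambda=\Lambda(\chi w)+\Lambda((1-\chi)w)-cw-Q$ by $\omega\lambda$ and integrate. The last three summands have norm at most $CM$ in $L^2(\operatorname{supp}\omega)$. Thus \eqref{K} shows that $\lambda$, and hence $\Lambda w$, has norm at most $CM$ in $L^2(B_{3/4})$.

\medskip\noindent{\bf (3)} \emph{Localization to the cells.}
From now on let $\omega=1$ on $B_{1/4}$ with support in $B_{1/2}$, and $\chi=1$ on $B_{5/8}$ with support in $B_{3/4}$. Put $w_1=\chi w$ and $w_2=w-w_1$. By step (2), $\|w_1\|_{H^1}\le CM$. With a standard mollifier $\varrho_\delta$ define
\[
\tilde w=\varrho_\delta*(1_{D'}w)\in H_0^1(D),\qquad z=\tilde w-w^0 .
\]
Since $\|w\|_{L^1(B_{3/4}\setminus D')}\le M\delta^3$, we have $\|\varrho_\delta*w_1-\tilde w\|_{H^1}\le CM\delta$. Therefore $\|w_1-\tilde w\|_V$ is tiny. By interpolation between $L^1$ and $L^4$, also $\|w\|_{L^2(B_{3/4}\setminus D')}$ is tiny. So \eqref{corner} and H\"older's inequality give
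\begin{equation}\label{lw}
\int_{B_{3/4}}|\lambda w|\le C\|\tilde w\|^2+\text{tiny}.
\end{equation}
By Jensen's inequality, $\int\omega|Lw_1|^2\ge\int_{B_{1/5}}|L(\varrho_\delta*w_1)|^2$. Since $D\subset B_{1/8}$, the integral of $|L\tilde w|^2$ outside $B_{1/5}$ is at most $C\|\tilde w\|^2$. Hence
\begin{equation}\label{grad}
\int\omega|Lw_1|^2\ge\|\nabla\tilde w\|^2-2c\|\tilde w\|_V^2-C\|\tilde w\|^2-\text{tiny}.
\end{equation}

Put $Z=\|w_2\|_V+\|q'\|$ and $\psi=\Lambda w_2-Kq'$, so that $\|\psi\|_{C^1(B_{1/2})}\le CZ$. The first term of $\mathcal I$ is at least $\int\omega(Lw_1-\lambda+\psi)^2$, which equals
\[
\int\omega|Lw_1|^2+\int\omega(\lambda-\psi)^2-2\int\omega\lambda\Lambda w_1+2c\int\omega\lambda w+2\int w_1L(\omega\psi).
\]
We estimate the first summand by \eqref{grad}, and the third and fourth by \eqref{K} and \eqref{lw}. The fifth is $O(\|w_1\|Z)$. As the supports of $\tilde w$ and $w_2$ are separated, we also have
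\[
\|w\|_V^2\ge\|\tilde w\|_V^2+\|w_2\|_V^2-C\|\tilde w\|Z-\text{tiny}.
\]
Together with \eqref{pen} and Young's inequality this yields, for some $c_1>0$ depending only on $\rho$,
\begin{equation}\label{mid}
\mathcal I\ge\|\nabla\tilde w\|^2+\mathcal J-\alpha\|\tilde w\|_V^2+\sum_ie_i\vartheta_i(z)+c_1Z^2-C\|\tilde w\|^2-\text{tiny},
\end{equation}
where
\[
\mathcal J=\int\omega(\lambda-\psi)^2-2\int\gamma^0\lambda+\ell_0+2\int(\Delta w^0-\mu)\,w .
\]

\medskip\noindent{\bf (4)} \emph{The double well.}
Let $\nu=\infty$. Outside the cores the integrand of $\mathcal J$ is nonnegative. On the cores it is
\[
(\lambda-\psi)^2-2\gamma^0\lambda+(\gamma^0)^2-2\mu w=(\lambda-\psi-\gamma^0)^2-2\gamma^0\psi-2\mu w .
\]
Where $w>0$ we have $\lambda\le0$, and the left side is at least $-\mu(2w-\Phi)$. Where $w\le0$ the right side is at least $-2\gamma^0|\psi|$. Hence
\[
\|\nabla\tilde w\|^2+\mathcal J+c_1Z^2\ge F(z)-C\|\gamma^0\|_1^2-\text{tiny}.
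\]
Let $\nu<\infty$. By \eqref{corner2}, $-2\int\gamma^0\lambda-2\int\mu w=-2\int\mu w^+$ up to a tiny term. On the cores, $2w=2(w-w^0)-\Phi$. Hence $\|\nabla\tilde w\|^2+\mathcal J\ge F(z)-\text{tiny}$.

Insert these bounds into \eqref{mid}, and use \eqref{w0} and $\|z\|\le Cr\|\nabla z\|$. In both cases we find
\begin{equation}\label{low}
\mathcal I\ge F(z)+\mathcal P(z)-CP^2r^2\big(1+\|\nabla z\|^2\big).
\end{equation}

\medskip\noindent{\bf (5)} \emph{Rounding to a spin configuration.}
Choose $m$ so that $d=\|\nabla(z-z_m)\|$ is minimal. Lemma \ref{cell}, rescaled to each cell, gives $F(z)\ge d^2/4$. For $z',z''\in H_0^1(D)$ we have
\[
|a(z',z'')|\le Cr\|\nabla z'\|\,\|\nabla z''\|,\qquad|\vartheta_i(z')|\le\|\nabla z'\| .
\]
Also $\|\nabla z_m\|^2\le CP\log(1/r)$. Therefore
\[
|\mathcal P(z)-\mathcal P(z_m)|\le CPr\log(1/r)\,d+Crd^2 .
\]
By Young's inequality, \eqref{low} becomes $\mathcal I\ge\mathcal P(z_m)+d^2/8$ up to a negligible term. Since $|\vartheta_i(w-w^0)-m_i|\le d+\text{tiny}$, claim (b) follows. \qed

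\subsection{Proof of Theorem \ref{main}(ii)}

Since $7/4>5/3$, we can fix $p_1$ so large that the negligible terms in \eqref{ising} and Proposition \ref{asy} add up to at most $\Theta/(2P)$. We have $\mathcal P(0)=0$, so optimal pairs satisfy $\mathcal I\le1$. For either control problem, \eqref{cost}, Proposition \ref{asy} and \eqref{ising} show that the optimal value $I^*$ satisfies
\begin{equation}\label{final}
\Big|\frac{2I^*}{\rho t^2}-C_*-\Theta\min\mathcal H\Big|\le\frac\Theta{2P},
\end{equation}
where $C_*$ is the sum of the constants displayed in \eqref{ising} and \eqref{cost}.

\medskip\noindent\emph{Hardness.} The norms of $\gamma$, $w_d$ and the trial functions are bounded by a fixed power of $1/\delta$. For large $p_3$ the data are therefore bounded by a constant that depends only on $j$ and $\rho$.

The data and $C_*$ can be approximated up to $t^3$, in the format of an instance, in time polynomial in $P$. Indeed, $q_d$ and $u_d$ are given by explicit piecewise smooth functions and their potentials. They are bounded in $H^{1/4}$ on each part of the boundary and in $H^{5/4}(\Omega)$, respectively, so their grid approximations converge at an algebraic rate. Further, $w_d-\rho\gamma$ solves $\Lambda w=G$ on $\Gamma_s$ with an explicit $G\in L^2$ of polynomially bounded norm, and Lemma \ref{err} with $\beta=0$ applies.

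The number $\sqrt{I^*}$ is a distance from the data to the feasible set, so these approximations change $I^*$ by $O(t^3)$. By \eqref{final}, the optimal value of the resulting instance, computed with tolerance $\varepsilon=t^3$, determines $\min\mathcal H$ up to $1/P$. As $1/\varepsilon$ is a fixed power of $P$, Lemma \ref{spin} shows that both problems are NP-hard.

\medskip\noindent\emph{Failure of the lattice property.} Take $N=2$, $y_{1,2}=\pm(1,0)$, $f_1=f_2=0$, and $P$ large. Choose $g$ even. Then the data of $\OCPs$ are invariant under $x\mapsto-x$, and $\mathcal H=\sigma_1\sigma_2/8$. By Proposition \ref{asy} and \eqref{ising}, for every optimal pair the vector $(\vartheta_i(w-w^0))_{i=1,2}$ is close to $(1,0)$ or to $(0,1)$. Hence no optimal slip is even. If $v$ is an optimal slip, then so is $v(-\,\cdot)$. Their maximum is even and therefore not optimal. \qed

\section{Conclusions and an Outlook}

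For slip tracking on a flat interface we have determined all polygonal one-sided Lipschitz friction laws for which the control problem can be solved globally in polynomial time, provided that $\mathrm P\ne\mathrm{NP}$. Apart from affine laws, they are those with $4\rho c_J\le1$. Without any complexity assumption, the same inequality characterizes the lattice property of the optimal slips. It is independent of the smallness condition of \cite{So,Gw}. A strongly nonmonotone law is tractable for small $\rho$, while an arbitrarily slight slip weakening is hard for large $\rho$.

Several questions remain. We have not classified $\OCPG$ below the threshold. Curved contact zones, nonlinear interior equations, and laws with downward jumps are not covered either. The hardness result concerns the worst case at high accuracy, so it leaves room for good methods on typical data.

The network in Theorem \ref{cut} is large and dense. A natural next step is to compress it, and to use graded meshes near the edge of $\Gamma_s$, while keeping the two sign conditions of Lemma \ref{signs}.

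\begin{thebibliography}{99}

\bibitem{ADH} A.~Ahmad Ali, K.~Deckelnick, and M.~Hinze, \emph{Global minima for optimal control of the obstacle problem}, ESAIM Control Optim. Calc. Var. \textbf{26} (2020), Paper No. 64.

\bibitem{ASW} T.~Apel, O.~Steinbach, and M.~Winkler, \emph{Error estimates for Neumann boundary control problems with energy regularization}, J. Numer. Math. \textbf{24} (2016), 207--233.

\bibitem{Ba} F.~Barahona, \emph{On the computational complexity of Ising spin glass models}, J. Phys. A \textbf{15} (1982), 3241--3253.

\bibitem{BoNo} J.P. Borthagaray and R.H. Nochetto, \emph{Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains}, J. Funct. Anal. \textbf{284} (2023); arXiv:2110.02801.

\bibitem{ChHa} C.~Christof and D.~Hafemeyer, \emph{On the nonuniqueness and instability of solutions of tracking-type optimal control problems}, Math. Control Relat. Fields \textbf{12} (2022), 421--431.

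\bibitem{ChWa} C.~Christof and G.~Wachsmuth, \emph{On second-order optimality conditions for optimal control problems governed by the obstacle problem}, Optimization \textbf{70} (2021); arXiv:1906.09065.

\bibitem{CRSTV} \'O.~Ciaurri, L.~Roncal, P.R. Stinga, J.L. Torrea, and J.L. Varona, \emph{Nonlocal discrete diffusion equations and the fractional discrete Laplacian, regularity and applications}, Adv. Math. \textbf{330} (2018), 688--738.

\bibitem{CoCo} A.~C\'ordoba and D.~C\'ordoba, \emph{A pointwise estimate for fractionary derivatives with applications to partial differential equations}, Proc. Natl. Acad. Sci. USA \textbf{100} (2003), 15316--15317.

\bibitem{Em} M.~Emmerich, \emph{Riesz energy subset selection in the Euclidean plane is NP-hard: a reduction from the Ising model on planar cubic graphs}, arXiv:2608.23506, 2026.

\bibitem{FPP} H.~de Fraysseix, J.~Pach, and R.~Pollack, \emph{How to draw a planar graph on a grid}, Combinatorica \textbf{10} (1990), 41--51.

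\bibitem{GJS} M.R. Garey, D.S. Johnson, and L.~Stockmeyer, \emph{Some simplified NP-complete graph problems}, Theoret. Comput. Sci. \textbf{1} (1976), 237--267.

\bibitem{Gw} J.~Gwinner, \emph{On optimal control in a nonlinear interface problem described by hemivariational inequalities}, arXiv preprint, December 2022.

\bibitem{HaPa} J.~Haslinger and P.D. Panagiotopoulos, \emph{Optimal control of systems governed by hemivariational inequalities. Existence and approximation results}, Nonlinear Anal. \textbf{24} (1995), 105--119.

\bibitem{HsWe} G.C. Hsiao and W.L. Wendland, \emph{Boundary integral equations}, Springer, Berlin, 2008.

\bibitem{Is} H.~Ishikawa, \emph{Exact optimization for Markov random fields with convex priors}, IEEE Trans. Pattern Anal. Mach. Intell. \textbf{25} (2003), 1333--1336.

\bibitem{MeTh} C.~Meyer and O.~Thoma, \emph{A priori finite element error analysis for optimal control of the obstacle problem}, SIAM J. Numer. Anal. \textbf{51} (2013), 605--628.

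\bibitem{MiPu} F.~Mignot and J.-P. Puel, \emph{Optimal control in some variational inequalities}, SIAM J. Control Optim. \textbf{22} (1984), 466--476.

\bibitem{NaEm} P.~Navarro and M.~Emmerich, \emph{Computational complexity and energy landscapes of Coulomb crystals}, arXiv:2611.30657, 2026.

\bibitem{Pan} P.D. Panagiotopoulos, \emph{Hemivariational inequalities}, Springer, Berlin, 1993.

\bibitem{PeKu} Z.~Peng and K.~Kunisch, \emph{Optimal control of elliptic variational-hemivariational inequalities}, J. Optim. Theory Appl. \textbf{178} (2018), 1--25.

\bibitem{PiRa} J.-C. Picard and H.D. Ratliff, \emph{Minimum cuts and related problems}, Networks \textbf{5} (1975), 357--370.

\bibitem{So} M.~Sofonea, \emph{Convergence results and optimal control for a class of hemivariational inequalities}, SIAM J. Math. Anal. \textbf{50} (2018), 4066--4086.

\bibitem{SoMi} M.~Sofonea and S.~Mig\'orski, \emph{Variational-hemivariational inequalities with applications}, CRC Press, Boca Raton, FL, 2018.

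\bibitem{To} D.M. Topkis, \emph{Minimizing a submodular function on a lattice}, Oper. Res. \textbf{26} (1978), 305--321.

\end{thebibliography}

\end{document}
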